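# Global Identifiability and Optimal Training Size in Constrained Overcomplete Analysis Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overcomplete analysis operator can be learned from cosparse signals by minimising the $\ell_1$ norm of their analysis coefficients over uniformly normalised tight frames. The existing theory for this program gives conditions on the data under which the reference operator is a local minimum. We show that, for random $q$-cosparse signals, an incoherent $a\times n$ reference operator satisfying a non-degeneracy condition is the unique *global* minimum, up to the order and signs of its rows, once there are $Cna^2/q^2$ training signals. The cosparsity may range from $q=1$ to any fixed fraction of $n$ below one, and the training size is optimal up to the constant. The result covers all incoherent frames with redundancy bounded away from two from below, normalised Gaussian frames of any fixed redundancy, and equiangular frames of redundancy up to nearly $\sqrt n$. When $q/a$ is small, we also find the exact threshold for local identifiability, which is $(\frac\pi2-1)(1-\frac n{2a})\,na^2/q^2$ signals.

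## I. Introduction

A low-dimensional signal model is only useful once its parameters are known, and these often have to be learned from examples. A basic test for a learning principle is whether it returns the true parameters when the examples follow the model exactly. This paper carries out that test for $\ell_1$ analysis operator learning, and counts the examples needed.

### A. Cosparse Signal Models and Their Adaptation

A signal $x\in\mathbb R^n$ is $q$-cosparse for an operator $\Omega\in\mathbb R^{a\times n}$ if $q$ entries of $\Omega x$ vanish [2]. Yaghoobi, Nam, Gribonval and Davies [1] proposed to learn $\Omega$ from a training matrix $X$ by minimising $\|\Omega X\|_1$ over uniformly normalised tight frames (UNTFs). Their Lemma 3 is a first-order test for local identifiability, and their Theorem 1 is a sufficient condition of null space type.

These results do not say when cosparse data pass the test, how many signals are needed, or whether a distant operator has a lower cost. The simulations in [1] also succeed at cosparsities far below those that the theorem can explain.

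### B. Contributions

1. We prove global identifiability from $O(na^2/q^2)$ random signals, with linear growth of the cost and stability to noise (Theorem 1, Corollary 1). This includes $q=1$, whereas the hypothesis of [1, Theorem 1] forces $q>a(n-1)/(2n)$ (Proposition 1).
2. We prove that this training size is optimal even for local identifiability, and find the exact constant of the local threshold as $q/a\to0$ (Theorem 2).
3. We identify an obstruction to global identifiability which first appears at redundancy two, and give families of operators which avoid it (Propositions 2 and 3).

### C. Related Work

Later theory for analysis operator learning has addressed other questions. Seibert *et al.* [3] bound the gap between the empirical and expected costs, without locating their minimisers. Sandbichler and Schnass [4] study descent and stationary points for another criterion, and experiment with essentially the signal model used here. Chun *et al.* [5] bound the error of a convolutional filter update.

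For the synthesis model, local identifiability under random models was established in [6]–[8]. For square dictionaries there are also global results, such as [9], [10]. The square case has independent nonzero coefficients, whereas the $a$ analysis coefficients here are confined to an $n$-dimensional subspace. Tsakiris and Vidal [11] use $\ell_1$ minimisation to recover one normal of a hyperplane arrangement, which corresponds to one row and $q=1$. To our knowledge, neither global identifiability nor a sample threshold was known for the overcomplete program of [1].

We borrow the following ideas. The directional derivative in Appendix C is that of [1]. Controlling $\ell_1$ subgradients uniformly through a VC argument follows Bai, Jiang and Sun [10]. The regularity criterion for the UNTF set is that of Dykema and Strawn [12]. Removing the linear part of the sign of a Gaussian variable is the classical Bussgang decomposition.

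### D. Notation and Terminology

There are $l$ training signals, and $a>n$. We write $\rho=a/n$ for the redundancy and $p=q/a$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_1$ is the entrywise $\ell_1$ norm, and $\|\cdot\|_*$ is the nuclear norm. The notation $\mathbb E[Z;E]$ means $\mathbb E[Z\mathbf 1_E]$, and $\operatorname{sgn}0=0$.

A number $\gamma\in(0,1/2)$ is fixed throughout. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $\gamma$ unless stated otherwise. The dimension $n$ is sufficiently large in terms of $\gamma$. A term $o(1)$ tends to zero as $n\to\infty$, uniformly in $a$, $q$, $l$ and the operator.

### E. Organisation of the Paper

Section II sets up the problem and the admissible reference operators. Section III states the identifiability theorems and Section IV concludes. The theorems are proved in the appendices.

## II. Analysis Operator Learning Formulation

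### A. The Constrained Program

We rescale the constraint of [1] so that rows have unit norm. The noiseless program is

$$\min_{\Omega\in\mathcal C}\|\Omega X\|_1,\qquad \mathcal C=\{\Omega\in\mathbb R^{a\times n}:\ \Omega^T\Omega=\rho I,\ \text{all rows have norm }1\}.\tag{1}$$

The reference operator $\Omega_0\in\mathcal C$ has rows $\omega_i$. For an operator $\Omega$ with rows $w_r$, let

$$\operatorname{dist}(\Omega,\Omega_0)=\min_{\pi,\ s_r=\pm1}\ \sum_{r=1}^a\|w_r-s_r\omega_{\pi(r)}\|,$$

where $\pi$ ranges over permutations.

**Definition 1.** The operator $\Omega_0$ is *locally identifiable* if it is a strict local minimiser of (1). It is *globally identifiable* if every global minimiser $\Omega$ has $\operatorname{dist}(\Omega,\Omega_0)=0$.

Global identifiability implies local identifiability. Writing $\Delta_i$ for the rows of $\Delta$, the linearised constraint at $\Omega_0$ is

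$$\mathcal T=\{\Delta:\ \Delta^T\Omega_0+\Omega_0^T\Delta=0,\ \ \langle\Delta_i,\omega_i\rangle=0\ \text{ for all }i\}.$$

Let $\Lambda$ be the support of $\Omega_0X$. Theorem 1 of [1] gives local identifiability, for $X$ of full rank, provided that

$$\|(\Delta X)_\Lambda\|_1<\|(\Delta X)_{\bar\Lambda}\|_1\quad\text{for all nonzero }\Delta\in\mathcal T.\tag{2}$$

**Proposition 1.** If $\Omega_0x$ has at most $q$ zeros for every nonzero column $x$ of $X$, and $2q\le a-\rho$, then (2) fails.

*Proof.* Take $\Delta=\Omega_0A\in\mathcal T$, where $A$ is skew-symmetric with independent standard Gaussian entries above the diagonal. For a unit vector $x$ with $t=\Omega_0x$, the entry $(\Delta x)_i$ is Gaussian with variance $1-t_i^2$. Since $\sqrt{1-t_i^2}\ge1-t_i^2$ and $\sum_it_i^2=\rho$, the left side of (2) minus the right side has expectation at least
$\sqrt{2/\pi}\,(a-2q-\rho)\sum_j\|x_j\|\ge0$. ∎

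In particular, if $a\ge2n$ and the rows are in general position, no training set satisfies (2).

### B. The Training Signals

We use the model of the synthetic experiments in [1]. For $S\subset\{1,\dots,a\}$, let $P_S$ be the orthogonal projection onto $\{\omega_i:i\in S\}^\perp$. The columns of $X$ are independent copies of

$$x=P_Sg,\qquad S\text{ a uniform }q\text{-subset},\quad g\sim N(0,I_n)\text{ independent of }S.\tag{3}$$

With $\mu=\max_{i\ne j}|\langle\omega_i,\omega_j\rangle|$, our standing assumption is

$$\rho\mu\le n^{-\gamma},\qquad 1\le q\le(1-\gamma)n.\tag{A}$$

### C. Conditions on the Reference Operator

*1) Incoherence is insufficient.* Let $\Omega_0=[B_1;B_2]$ stack two orthonormal bases which differ by more than order and signs. Both $[B_1;B_1]$ and $[B_2;B_2]$ are in $\mathcal C$, and the mean of their costs is the cost of $\Omega_0$. So $\Omega_0$ is not globally identifiable from any data, even if $\mu=n^{-1/2}$.

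*2) A non-degeneracy condition.* We must prevent a tight frame from being formed by dropping some rows and repeating others. Define

$$\kappa=\min\Big\{\frac{\|\sum_i\nu_i\omega_i\omega_i^T\|_*}{\|\nu\|_1}:\ \nu\in\mathbb Z^a\setminus\{0\},\ \nu_i\ge-1,\ \sum_i\nu_i=0\Big\}\le1 .$$

For global identifiability we shall assume

$$\rho\kappa\ge n^{-\gamma/2}.\tag{B}$$

**Proposition 2.** Let $K_{ij}=\langle\omega_i,\omega_j\rangle^2$ and $\lambda=\lambda_{\min}(K)$.

- (a) Every UNTF has $\rho\kappa\ge2-\rho$.
- (b) An equiangular UNTF has $\rho\kappa\ge1-\mu^2$.
- (c) If $\lambda>0$, then $\rho\kappa\ge\lambda/(\lambda+\rho\mu\sqrt n)$.

*Proof.* For $y\in\mathbb R^a$ we have $\|\sum_iy_i\omega_i\omega_i^T\|\le\rho\|y\|_\infty$. By duality,

$$\rho\|y\|_\infty\Big\|\sum_i\nu_i\omega_i\omega_i^T\Big\|_*\ge y^TK\nu .$$

For (a), take $y=\operatorname{sgn}\nu$ and note that $K-I$ is nonnegative with column sums $\rho-1$. For (b), take the same $y$ and use $K\nu=(1-\mu^2)\nu$.

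For (c), take $y=K^{-1}\operatorname{sgn}\nu$, so that $\|y\|\le\sqrt a/\lambda$. The rows of $K-I$ have norm at most $\mu\sqrt\rho$. Hence $y=\operatorname{sgn}\nu-(K-I)y$ gives $\|y\|_\infty\le1+\rho\mu\sqrt n/\lambda$. ∎

Thus (B) is automatic when $\rho\le2-n^{-\gamma/2}$. Equiangular UNTFs have $\mu^2=(\rho-1)/(a-1)\le1/n$, so they meet both conditions on the operator when $\rho\le n^{1/2-\gamma}$.

*3) Random operators.* The reference operators in [1] are made from a Gaussian matrix $\Gamma\in\mathbb R^{a\times n}$ by alternately rescaling its rows and whitening it. An exact normalisation of this form is

$$\Omega_0=\sqrt\rho\,D\Gamma(\Gamma^TD^2\Gamma)^{-1/2},\tag{4}$$

where the diagonal matrix $D^2$, of trace $a$, holds the weights of Tyler's estimator. These weights make the row norms equal [13, Lemma 2.1].

**Proposition 3.** For fixed $\rho>1$, the operator (4) satisfies $\rho\mu\le n^{-\gamma}$ and (B) with probability tending to one.

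*Proof.* Constants here depend on $\rho$, and all statements hold with probability tending to one. By [13, Lemma 2.2], $\mathbb P(\|D^2-I\|>t)\le Cae^{-ct^2a}$ for small $t$. So $\|D-I\|\le C\sqrt{\log n/n}$.

The matrix $\Omega_0\Omega_0^T/\rho$ projects onto $D\operatorname{range}(\Gamma)$. It is therefore within $C\|D-I\|$ of a uniformly random rank-$n$ projection. The off-diagonal entries of the latter are $O(\sqrt{\log n/n})$ by concentration on the sphere. Hence $\mu\le C\sqrt{\log n/n}$.

Since $\|D\Gamma\|^2\le Cn$, we have $\Omega_0\Omega_0^T\succeq cD\Gamma\Gamma^TD/n$. The Schur product theorem gives $K\succeq cD^2MD^2$, where $M$ is the entrywise square of $\Gamma\Gamma^T/n$. El Karoui's theorem [14, Theorem 2.1], for the kernel $t^2$, states that $\|M-I-\mathbf 1\mathbf 1^T/n\|\to0$ in probability. Thus $\lambda\ge c$, and Proposition 2(c) gives $\kappa\ge c/\sqrt{\log n}$. ∎

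## III. Identifiability of the Reference Operator

### A. Global Identifiability

**Theorem 1.** Assume (A), and let $X$ consist of $l\ge C_0\,na^2/q^2$ signals drawn from (3), where $C_0$ depends only on $\gamma$. With probability at least $1-n^{-10}$, the following hold.

- (a) $\Omega_0$ is locally identifiable.
- (b) If (B) holds, then $\Omega_0$ is globally identifiable, and

$$\|\Omega X\|_1-\|\Omega_0X\|_1\ \ge\ c\,\kappa\,p\,l\,\operatorname{dist}(\Omega,\Omega_0)\qquad\text{for every }\Omega\in\mathcal C.\tag{5}$$

The proof is in Appendix B. The growth bound (5) also controls the noise aware program of [1].

**Corollary 1.** Suppose that (5) holds and $\|Y-X\|_F\le\sigma$. Let $(\hat\Omega,\hat X)$ be any global minimiser of $\|\hat\Omega\hat X\|_1$ subject to $\hat\Omega\in\mathcal C$ and $\|Y-\hat X\|_F\le\sigma$. Then

$$\frac1a\operatorname{dist}(\hat\Omega,\Omega_0)\le\frac{C\sigma}{\kappa p\sqrt{nl}}.$$

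*Proof.* The pair $(\Omega_0,X)$ is feasible. Hence the left side of (5) at $\hat\Omega$ is at most $\|\hat\Omega(X-\hat X)\|_1\le2\sigma\sqrt{\rho al}$. ∎

### B. The Necessary Training Size

Call $\Omega_0$ *connected* if its rows cannot be split into two nonempty, mutually orthogonal families. Equiangular UNTFs are connected. So are UNTFs in general position, including (4) almost surely. Put

$$l_*=\Big(\frac\pi2-1\Big)\Big(1-\frac n{2a}\Big)\frac{na^2}{q^2}.$$

**Theorem 2.** Assume (A) and the model (3). For each fixed $\varepsilon\in(0,1)$ there is $p_0=p_0(\varepsilon,\gamma)>0$ such that each of the following holds with probability $1-o(1)$.

- (a) If $p\le p_0$ and $l\ge(1+\varepsilon)l_*$, then $\Omega_0$ is locally identifiable.
- (b) If $p\le p_0$, $l\le(1-\varepsilon)l_*$ and $\Omega_0$ is connected, then $\Omega_0$ is not locally identifiable.
- (c) For every $q$ allowed by (A), if $l\le c\,na^2/q^2$ and $\Omega_0$ is connected, then $\Omega_0$ is not locally identifiable.

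The proof is in Appendix C. Part (c) shows that the training size in Theorem 1 is optimal up to a constant.

*Remark 1.* The experiments of [1] use $(a,n)=(24,16)$, for which $l_*\approx3507,\ 877,\ 390$ at $q=1,2,3$. They report local optimality down to $q=3$ with $l=768$, recovery at $q=2$ with the larger size $l=1536$, and failures at $q=1$. This agrees with the formula, although Theorem 2 makes no claim in such a small dimension.

## IV. Summary and Conclusion

For the operators and signals considered here, the tight frame constraint makes the reference operator the only solution of the $\ell_1$ program, up to order and signs. The required number of signals is of order $na^2/q^2$, with an explicit constant for local identifiability when $q/a$ is small.

We have not determined the constant for global identifiability, nor treated $n-q=o(n)$. The results concern the minimisers of (1), and make no claim about the convergence of an algorithm.

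## Appendix A. Projections Associated with Random Cosupports

Set $\zeta=n^{-\gamma/2}$ and $\eta=\zeta/\rho$. Tightness gives $\rho-1\le a\mu^2$, so (A) implies $\rho\le2n^{1/2-\gamma}$. Consequently,

$$\mu\le\zeta\eta,\qquad n^{-1/2}\le2\zeta\eta,\qquad a\le2n^{3/2}.\tag{6}$$

Order the indices uniformly at random, and let $S_k$ consist of the first $k\le q$. Put

$$P_k=P_{S_k},\quad G_{ij}=\omega_i^TP_k\omega_j,\quad p_k=\frac ka,\quad\alpha_k=1-p_k,\quad\beta_k=1-\frac kn,\quad d_k=\frac{\beta_k}{\alpha_k}.$$

The numbers $\alpha_k,\beta_k,d_k$ lie in $[\gamma,1]$. We abbreviate $S=S_q$, $P=P_q$ and $d=d_q$. A direct calculation gives

$$(a-k-1)(d_k-d_{k+1})=\rho-d_k.\tag{7}$$

For a unit vector $v$, the vector $t=\Omega_0P_kv$ vanishes on $S_k$. By tightness,

$$\sum_ht_h^2=\rho\|P_kv\|^2\le\rho,\qquad\sum_ht_hG_{hj}=\rho t_j.\tag{8}$$

This applies in particular to the columns of $G$. If the next index is $h$ and $G_{hh}>0$, then

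$$P_{k+1}=P_k-P_k\omega_h\omega_h^TP_k/G_{hh}.\tag{9}$$

Call $S_k$ *good* if $R_{ij}=G_{ij}-d_k\delta_{ij}$ satisfies $|R_{ij}|\le\eta$ for all $i,j\notin S_k$.

**Lemma 1.** With probability at least $1-n^{-20}$, all of $S_0,\dots,S_q$ are good.

*Proof.* For an even $m\ge4$, let $\Phi_k=\sum_{i,j\notin S_k}R_{ij}^m$. Suppose that $S_k$ is good. Choosing $h\notin S_k\cup\{i,j\}$ changes $R_{ij}$ by

$$u_{ijh}=-G_{ih}G_{hj}/G_{hh}+(d_k-d_{k+1})\delta_{ij}.$$

The sums over $h$ below run over these indices. By (8), $\sum_hG_{ih}G_{hj}$ equals $(\rho-G_{ii}-G_{jj})G_{ij}$ if $i\ne j$, and $(\rho-G_{ii})G_{ii}$ if $i=j$. Also $\sum_h|G_{ih}G_{hj}|\le\rho$. Replacing $G_{hh}$ by $d_k$ and using (7), we obtain

$$\Big|\sum_hu_{ijh}\Big|\le C\rho\max_{i',j'\notin S_k}|R_{i'j'}|\le C\rho\,\Phi_k^{1/m}.$$

By Hölder's inequality, $\sum_{i,j,h}R_{ij}^{m-1}u_{ijh}\le C\rho a^{2/m}\Phi_k$.

Next, $u_{ijh}^2\le CR_{ih}^2R_{hj}^2+C\delta_{ij}n^{-2}$. In particular $|u_{ijh}|\le C\zeta\eta$. The inequalities $R_{ij}^{m-2}R_{ih}^2\le R_{ij}^m+R_{ih}^m$ and $R_{ii}^{m-2}/n\le R_{ii}^m+n^{-m/2}$, with (8), give

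$$\sum_{i,j,h}R_{ij}^{m-2}u_{ijh}^2\le C\rho\,(\Phi_k+an^{-m/2}).$$

Taylor's formula, split according to whether $|u|\le|R|/m$, yields

$$(R+u)^m\le R^m+mR^{m-1}u+3m^2R^{m-2}u^2+(2m|u|)^m.$$

The next index is uniform over $a-k\ge\gamma\rho n$ values, and the terms containing it leave $\Phi$. Therefore, with $C$ independent of $m$,

$$\mathbb E[\Phi_{k+1}\mid S_k]\le\Big(1+\frac{Cm(m+a^{2/m})}n\Big)\Phi_k+a^2(Cm\zeta\eta)^m.$$

We have $\Phi_0\le a^2(\zeta\eta)^m$. Stop the process at the first set which is not good, where $\Phi>\eta^m$. By Markov's inequality, such a set occurs with probability at most

$$(n+1)a^2\big(Cm\zeta\,e^{C(m+a^{2/m})}\big)^m.$$

Take $m=2\lceil c_0\log n\rceil$, with $c_0$ small in terms of $\gamma$. Then $a^{2/m}$ is bounded, and the bracket is at most $n^{-\gamma/4}$ for large $n$. The probability is thus smaller than any fixed negative power of $n$. ∎

**Lemma 2.** For every $k\le q$, index $j$ and unit vector $v$,

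$$\mathbb E\big[(v^TP_k\omega_j-d_k\langle v,\omega_j\rangle)^2;\ j\notin S_k\big]\le C\zeta\eta\,p_k,\tag{10}$$

$$\mathbb E\|P_kv\|^2=\beta_k+O(\zeta p_k),\tag{11}$$

$$\mathbb E(\|P_kv\|^2-d_k)^2\le d_k^2\,p_k\big(p_k+\alpha_k\|\Omega_0v\|_\infty^2+C\zeta\big).\tag{12}$$

*Proof.* We compute one step from a good $S_k$. All the quantities that we track are $O(\rho)$. By Lemma 1, the other sets contribute $O(\rho n^{-20})$ per step, which is absorbed in the errors below.

Let $t=\Omega_0P_kv$. Choosing $h\ne j$ changes $t_j$ by $u_{jh}=-t_hG_{hj}/G_{hh}$. For $j\notin S_k$, (8) gives

$$\sum_{h\notin S_k\cup\{j\}}u_{jh}=-\frac{\rho-d_k}{d_k}t_j+O(\rho\eta),\qquad\sum_{h\notin S_k\cup\{j\}}u_{jh}^2\le C\rho\eta^2.\tag{13}$$

*Step 1: one coefficient.* Put $r_k=t_j/d_k-\langle v,\omega_j\rangle$. Given $S_k$ and $h\ne j$, (7) and (13) show that $r_{k+1}$ has mean $r_k+O(\eta/n)$ and variance $O(\eta^2/n)$. Its second moment is therefore at most $(1+1/n)r_k^2+C\eta^2/n$. Iterating from $r_0=0$ proves (10), because $\eta^2k/n=\zeta\eta p_k$.

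*Step 2: fourth powers.* Put $T_k=\sum_jt_j^4$. Use $(t+u)^4\le t^4+4t^3u+C(t^2u^2+u^4)$, together with (7), (13) and $\sum_j|t_j|^3\le\rho$. This gives

$$\mathbb E[T_{k+1}\mid S_k]\le\frac{\alpha_{k+1}}{\alpha_k}\Big(1-4\Big(1-\frac{d_{k+1}}{d_k}\Big)\Big)T_k+\frac{C\zeta}n\le\frac{\alpha_{k+1}d_{k+1}^4}{\alpha_kd_k^4}T_k+\frac{C\zeta}n.$$

Hence $\mathbb ET_k\le\alpha_kd_k^4(T_0+C\zeta)$.

Let $L=\lceil1/\eta\rceil$. By Gershgorin's theorem, the $L$ largest squared entries of $\Omega_0v$ sum to at most $1+L\mu\le1+2\zeta$. Each remaining squared entry is at most $(1+2\zeta)/L$, and all of them sum to at most $\rho$. Thus $T_0\le\|\Omega_0v\|_\infty^2+C\zeta$.

*Step 3: the norm.* By (9), one step lowers $\|P_kv\|^2$ by $t_h^2/G_{hh}$. Put $Z_k=\|P_kv\|^2/\beta_k-1$, which is bounded. By (8), and since $\eta/n=\zeta/a$,

$$\mathbb E[Z_{k+1}\mid S_k]=Z_k+O(\zeta/a),\qquad\operatorname{Var}(Z_{k+1}\mid S_k)\le\frac{(1+C\eta)\,T_k}{a\,\alpha_kd_k^2\beta_k^2}.$$

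The first estimate proves (11). With Step 2, the two estimates give

$$\mathbb EZ_{k+1}^2\le\mathbb EZ_k^2+\frac{\|\Omega_0v\|_\infty^2+C\zeta}{a\alpha_k^2}.$$

Since $\sum_{k'<k}(a\alpha_{k'}^2)^{-1}\le p_k/\alpha_k$, we get $\mathbb EZ_k^2\le(\|\Omega_0v\|_\infty^2+C\zeta)p_k/\alpha_k$. Squaring $\|P_kv\|^2-d_k=d_k(\alpha_kZ_k-p_k)$ and using (11) proves (12). ∎

**Lemma 3.** For every $i$ and every unit vector $v\perp\omega_i$,

$$\mathbb E\big[\|Pv\|\mid i\in S\big]\ge\gamma/2,\qquad\mathbb E\big[\|Pv\|\mid i\in S\big]=\sqrt d+O(\sqrt p)+o(1).$$

*Proof.* Let $S'$ have the law of $S_{q-1}$ conditioned on $i\notin S_{q-1}$, an event of probability at least $\gamma$. Given $i\in S$, the set $S$ has the law of $S'\cup\{i\}$. By (9), (10) and Lemma 1, the nonnegative difference $\|P_{S'}v\|^2-\|P_{S'\cup\{i\}}v\|^2$ has mean $o(1)$. The second claim now follows from (12) at $k=q-1$.

Given $i\notin S$, the set $S$ contains a copy of $S'$. Hence

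$$\mathbb E[\|Pv\|^2\mid i\notin S]\le\mathbb E\|P_{S'}v\|^2\le\mathbb E[\|Pv\|^2\mid i\in S]+o(1).$$

By (11), the last conditional expectation is at least $\beta_q-o(1)$. The first claim follows because $\|Pv\|\ge\|Pv\|^2$. ∎

## Appendix B. Theoretical Analysis of the Global Minimum

The sum of a quadratic form over the rows of $\Omega$ is the same for all $\Omega\in\mathcal C$. We may therefore discard quadratic terms from the cost of a row. For a unit vector $w$, let $V(w)=\mathbb E(\|Pw\|-\sqrt d)^2$. Then

$$\mathbb E|\langle w,x\rangle|=\sqrt{2/\pi}\;\mathbb E\|Pw\|=\frac{w^T(\mathbb EP+dI)w-V(w)}{\sqrt{2\pi d}}.\tag{14}$$

The next lemma shows that $V$ has sharp peaks of almost equal height at the reference rows.

**Lemma 4.** For all $i$, $0\le V(\omega_i)-pd\le C\zeta\eta p$. If $\pm\omega_i$ is a signed row nearest to the unit vector $w$, at distance $\delta(w)$, then

$$V(w)\le V(\omega_i)-cp\,\delta(w).$$

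*Proof.* We have $V(\omega_i)=pd+\mathbb E[(\sqrt{G_{ii}}-\sqrt d)^2;i\notin S]$. So (10) gives the first claim.

After a change of sign, write $w=t\omega_i+sv$. Here $t=\|\Omega_0w\|_\infty$, $s=\sqrt{1-t^2}$, and $v\perp\omega_i$ is a unit vector. Since $\delta(w)\le\sqrt2s$, it is enough to prove $V(w)\le V(\omega_i)-cps$.

For small $s$, split $V(w)-V(\omega_i)$ over three events.

- The event $i\in S$ contributes $p\,\mathbb E[s^2\|Pv\|^2-2s\sqrt d\|Pv\|\mid i\in S]$. By Lemma 3 this is at most $ps^2-cps$.
- The event that $i\notin S$ and $S$ is not good contributes at most $3sn^{-20}$.
- On the remaining event, put $U=\|P\omega_i\|-\sqrt d$ and $W=\|Pw\|-\|P\omega_i\|$. Since $G_{ii}\ge\gamma/2$,
$$|W|\le C\big(s|v^TP\omega_i|+s^2\big|\|Pv\|^2-G_{ii}\big|\big).$$
By (10) and (12), the $L^2$ norms of $U$ and $W$ on this event are at most $C\zeta\sqrt p$ and $C\sqrt p(\zeta s+s^2)$. The contribution, which is the integral of $2UW+W^2$, is at most $Cp(\zeta s+s^2)$.

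This proves the bound for $s\le s_0$, where $s_0>0$ depends only on $\gamma$. For $s\ge s_0$, (12) gives

$$V(w)\le d^{-1}\mathbb E(\|Pw\|^2-d)^2\le pd\,\big(1-(1-p)s^2+C\zeta\big)\le V(\omega_i)-cps.\qquad∎$$

**Lemma 5.** Let $x_1,\dots,x_l$ be independent copies of $Qg$, where $Q$ is any random orthogonal projection independent of $g$. With probability at least $1-e^{-n}$, the function

$$w\mapsto\sum_j\big(|\langle w,x_j\rangle|-\mathbb E|\langle w,x_j\rangle|\big)$$

is $C\sqrt{nl}$-Lipschitz on $\mathbb R^n$.

*Proof.* Take a $1/2$-net of the sphere with at most $5^n$ points. Integrating along segments bounds the Lipschitz constant by $2\max_vZ_v$ over this net, where

$$Z_v=\sup_w\Big|\sum_j\big(\operatorname{sgn}\langle w,x_j\rangle\,\langle v,x_j\rangle-\mathbb E\operatorname{sgn}\langle w,x_j\rangle\,\langle v,x_j\rangle\big)\Big|.$$

To bound $\|Z_v\|_{L^n}$, symmetrise with random signs and condition on the $x_j$. Put $R^2=\sum_j\langle v,x_j\rangle^2$.

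Half-spaces through the origin have VC dimension at most $n$. So the vectors $(\operatorname{sgn}\langle w,x_j\rangle\langle v,x_j\rangle)_j$ have $tR$-covering numbers at most $(2/t)^{Cn}$ for $t\in(0,1)$. Dudley's inequality [15, Ch. 8] and the bounded differences inequality bound the conditional $L^n$ norm of the symmetrised supremum by $C\sqrt nR$. That supremum is also at most $\sqrt lR$.

Since $\|R\|_{L^n}\le\sqrt l+C\sqrt n$, we get $\|Z_v\|_{L^n}\le C\sqrt{nl}$. The variable $Z_v$ exceeds $20$ times this bound with probability at most $20^{-n}$. A union bound finishes the proof. ∎

**Proof of Theorem 1.** Define the even functions

$$e(w)=\frac1l\sum_j|\langle w,x_j\rangle|-\mathbb E|\langle w,x\rangle|,\qquad H(w)=e(w)+\frac{pd-V(w)}{\sqrt{2\pi d}}.$$

By (14), every $\Omega\in\mathcal C$ with rows $w_r$ satisfies

$$\frac1l\big(\|\Omega X\|_1-\|\Omega_0X\|_1\big)=\sum_rH(w_r)-\sum_iH(\omega_i).\tag{15}$$

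By Lemma 5 and Hoeffding's inequality for sub-Gaussian variables, with probability at least $1-n^{-10}$ the function $e$ is $C\sqrt{n/l}$-Lipschitz and $\max_i|e(\omega_i)|\le C\sqrt{\log n/l}$. We have $\sqrt{n/l}\le p/\sqrt{C_0}$. Let $i(w)$ index a signed row nearest to $w$. For large $C_0$, Lemma 4 and (6) give

$$H(w)\ge H(\omega_{i(w)})+cp\,\delta(w),\qquad\max_i|H(\omega_i)|\le Cp\zeta\eta\sqrt{\log n}=o(p\eta).$$

Let $1+\nu_i$ be the number of rows with $i(w_r)=i$, and put $\mathcal D=\sum_r\delta(w_r)$. The right side of (15) is at least

$$cp\,\mathcal D+\sum_i\nu_iH(\omega_i)\ \ge\ cp\,\mathcal D-o(p\eta)\|\nu\|_1.\tag{16}$$

Near $\Omega_0$ we have $\nu=0$ and $\mathcal D=\sum_i\|w_i-\omega_i\|$. This proves (a).

For general $\Omega$, tightness of both frames gives

$$\sum_i\nu_i\omega_i\omega_i^T=\sum_r\big(\omega_{i(w_r)}\omega_{i(w_r)}^T-w_rw_r^T\big).$$

The right side has nuclear norm at most $2\mathcal D$, so $\|\nu\|_1\le2\mathcal D/\kappa$. Condition (B) says that $\kappa\ge\eta$. Hence (16) is at least $cp\mathcal D/2$.

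Finally, reassigning $\|\nu\|_1/2$ rows turns $r\mapsto i(w_r)$ into a permutation. Thus $\operatorname{dist}(\Omega,\Omega_0)\le\mathcal D+\|\nu\|_1\le3\mathcal D/\kappa$, which proves (5). ∎

## Appendix C. Deriving the Local Threshold

In this appendix $\theta$ denotes a deterministic positive quantity of the form $C\sqrt p+o(1)$, which may change between occurrences. Put $b=\sqrt{2/(\pi d)}$ and $\chi=1-2/\pi$. For one signal $x=Pg$, define

$$z=\Omega_0x,\qquad\xi=(\operatorname{sgn}z-bz)\,\mathbf 1_{\{S\text{ good}\}},\qquad y=\Omega_0^T\xi/\rho,$$

$$N=\xi x^T-\tfrac12\Omega_0(yx^T+xy^T).$$

The matrix $N$ is the orthogonal projection of $\xi x^T$ onto $\mathcal T'=\{\Delta:\Omega_0^T\Delta\text{ is skew-symmetric}\}$, a space which contains $\mathcal T$. Its rows are

$$N_i=u_ix-\tfrac12z_iy,\qquad u_i=\xi_i-\tfrac12\langle\omega_i,y\rangle.\tag{17}$$

**Lemma 6.** For every $i$, unit vector $v$ and fixed $s\ge2$, the following hold, with $C_s$ depending on $s$ and $\gamma$.

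- (a) $\|\langle v,N_i\rangle\|_{L^s}\le C_sn^{1/3}$ and $\|N_i\|_{L^s}\le C_sn^{5/6}$.
- (b) $\|\mathbb E\xi\xi^T\|\le C$ and $\mathbb E\|N_i\|^2=\chi dn\,(1-\frac1{2\rho})+O(\theta n)$.
- (c) $\|\mathbb E\xi_ix\|\le C\zeta p$ and $\|\mathbb EN_i\|\le C\zeta p$.

*Proof.* (a) Condition on a good $S$, and let $\tau=n^{-1/3}$. Define $\tilde y$ as $y$, but with $\operatorname{sgn}z_h$ replaced by $z_h/\tau$ clipped to $[-1,1]$. Then $\tilde y$ is an odd, $C/\tau$-Lipschitz function of $g$, and

$$\|y-\tilde y\|\le\Big(\frac1\rho\sum_{h\notin S}(1-|z_h|/\tau)_+^2\Big)^{1/2}.$$

The right side is $1/\tau$-Lipschitz in $g$, with second moment at most $C\tau n$. Gaussian concentration gives, conditionally on $S$,

$$\|\langle v,y\rangle\|_{L^s}\le C_sn^{1/3},\qquad\big\|\,\|y\|-\mathbb E[\|y\|\mid S]\,\big\|_{L^s}\le C_sn^{1/3}.\tag{18}$$

Also $\|y\|\le\sqrt n+b\|x\|$. Part (a) follows from (17) and Hölder's inequality.

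(b) For good $S$ and $i,j\notin S$, put $b_i=\sqrt{2/(\pi G_{ii})}=b+O(\eta)$ and $r_{ij}=G_{ij}/\sqrt{G_{ii}G_{jj}}$. The Gaussian arcsine identity gives

$$\mathbb E[\xi_i\xi_j\mid S]=\tfrac2\pi(\arcsin r_{ij}-r_{ij})+(b_i-b)(b_j-b)G_{ij}.$$

The first term equals $\chi$ on the diagonal. Its off-diagonal absolute row sums are at most $C\sum_{j\ne i}|G_{ij}|^3\le C\eta\rho=C\zeta$. The second term has operator norm at most $C\eta^2\rho$. Since $\xi$ vanishes on $S$, the matrix $\mathbb E[\xi\xi^T\mid S]$ is within $C\zeta$, in operator norm, of $\chi$ times the coordinate projection onto the complement of $S$. Averaging, $\|\mathbb E\xi\xi^T-\chi(1-p)I\|\le C\zeta$.

The projection $\Pi=\Omega_0\Omega_0^T/\rho$ has diagonal entries $1/\rho$. We have $u_i=((I-\Pi/2)\xi)_i$ and $\|y\|^2=\xi^T\Pi\xi/\rho$. Therefore

$$\mathbb Eu_i^2=\chi\Big(1-\frac3{4\rho}\Big)+O(\theta),\qquad\mathbb E[\|y\|^2\mid S]=\frac n\rho\big(\chi+O(\theta)\big)\quad(S\text{ good}).$$

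We now estimate the three terms of $\|N_i\|^2=u_i^2\|x\|^2+\frac14z_i^2\|y\|^2-u_iz_i\langle x,y\rangle$.

- Given a good $S$, $\|x\|^2$ is chi-squared with $\operatorname{tr}P=\rho^{-1}\sum_hG_{hh}=nd(1-p)+O(\eta n)$ degrees of freedom. It is within $n^{0.6}$ of its mean outside an event of superpolynomially small probability. With (18), this gives $\mathbb Eu_i^2\|x\|^2=\chi dn(1-\frac3{4\rho})+O(\theta n)$.
- By (18), $\|y\|^2$ has conditional standard deviation $O(n^{5/6})$. Hence $\frac14\mathbb Ez_i^2\|y\|^2=\chi dn/(4\rho)+O(\theta n)$.
- Given a good $S$, $\langle x,y\rangle=\|z\|_1/\rho-b\|x\|^2$ has mean $\rho^{-1}\sum_{h\notin S}(b_h-b)G_{hh}=O(\eta n)$. Its fluctuations are $O(\sqrt n)$ in $L^4$, because $\|z\|_1/\rho$ is $\sqrt n$-Lipschitz in $g$. Hölder's inequality gives $\mathbb Eu_iz_i\langle x,y\rangle=o(n)$.

Adding these proves (b).

(c) Put $f_i=b_i-b$ when $S$ is good and $i\notin S$, and $f_i=0$ otherwise. Then $\mathbb E[\xi_ix\mid S]=f_iP\omega_i$. By (10), $\mathbb Ef_i^2\le C\zeta\eta p$.

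By (11), $\mathbb E[G_{ii}-d;i\notin S]=\mathbb E\|P\omega_i\|^2-\beta_q=O(\zeta p)$. Expanding $b_i$ to first order around $G_{ii}=d$, and using (10) for the remainder, gives $|\mathbb Ef_i|\le C\zeta p$. Now

$$\mathbb E\xi_i\langle v,x\rangle=d\langle v,\omega_i\rangle\,\mathbb Ef_i+\mathbb Ef_i\big(v^TP\omega_i-d\langle v,\omega_i\rangle\big).$$

This is $O(\zeta p)$ by (10) and the Cauchy–Schwarz inequality, which proves the first bound.

For unit vectors $v',v$,

$$v'^T(\mathbb Eyx^T)v=\frac1\rho\sum_i\langle v',\omega_i\rangle\langle v,\omega_i\rangle\,\mathbb Ef_i-\frac1\rho\,\mathbb E\sum_i\langle v',\omega_i\rangle f_i\langle\omega_i,(I-P)v\rangle.$$

The first term is $O(\zeta p)$. By (11), $\mathbb E\|(I-P)v\|^2\le C\rho p$. So the Cauchy–Schwarz inequality bounds the second term by $C(\zeta\eta p)^{1/2}(\rho p)^{1/2}=C\zeta p$. Thus $\|\mathbb Eyx^T\|\le C\zeta p$, and the bound on $\mathbb EN_i$ follows from the definition of $N$. ∎

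Let $\bar N$ be the average of $N$ over the training signals. Let $J_i$ index the signals whose set $S$ contains $i$, and let $\mathcal P_{\mathcal T}$ be the orthogonal projection onto $\mathcal T$. Put

$$A=p\sqrt{\frac{2d}\pi},\qquad B=\sqrt{\chi d\Big(1-\frac1{2\rho}\Big)\frac nl},\qquad\text{so that}\qquad\frac{A^2}{B^2}=\frac l{l_*}.$$

**Lemma 7.** Let $l\ge n-1$. With probability $1-o(1)$, for all $i$ and all unit vectors $v\perp\omega_i$,

$$\Big|\frac1l\sum_{j\in J_i}|\langle v,x_j\rangle|-A\Big|\le\theta(A+B),\qquad\big|\|\bar N_i\|-B\big|\le\theta(A+B),$$

$$\|\bar N-\mathcal P_{\mathcal T}\bar N\|_F\le\theta\sqrt a\,(A+B).$$

*Proof.* *First estimate.* By Hoeffding's inequality, $|J_i|/l=p+O(\sqrt{\log n/l})$ for all $i$, with probability $1-o(1)$. Condition on $J_i$, and apply Lemma 5 to the law of $x$ given $i\in S$. Uniformly in $v$, the sum is within $C\sqrt{n|J_i|}\le\theta Bl$ of

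$$|J_i|\sqrt{2/\pi}\;\mathbb E[\|Pv\|\mid i\in S].$$

Lemma 3 and a union bound over $i$ give the estimate.

*Second estimate.* Let $Z_j$ be the centred copy of $N_i$ for the $j$th signal, and let $U_k=\sum_{j\le k}Z_j$. Then

$$\|U_l\|^2=\sum_j\|Z_j\|^2+2\sum_j\langle U_{j-1},Z_j\rangle.$$

Lemma 6(b) gives $\mathbb E\|Z_j\|^2\le Cn$. Splitting at $\|Z_j\|=n^{0.9}$ and using Lemma 6(a) gives $\mathbb E\|Z_j\|^4\le Cn^{2.8}$.

Take $s=40$. Rosenthal's inequality, in its scalar and Hilbert space forms, yields

$$\Big\|\sum_j\big(\|Z_j\|^2-\mathbb E\|Z_j\|^2\big)\Big\|_{L^s}\le C\big(\sqrt l\,n^{1.4}+l^{1/s}n^{5/3}\big)\le Cl\,n^{0.9},$$

$$\|U_k\|_{L^s}\le C\big(\sqrt{nl}+l^{1/s}n^{5/6}\big)\le C\sqrt{nl}\qquad(k\le l).$$

By Burkholder's inequality and Lemma 6(a), the martingale $\sum_j\langle U_{j-1},Z_j\rangle$ has $L^s$ norm at most $C\sqrt l\,n^{1/3}\sqrt{nl}=Cl\,n^{5/6}$.

Hence $\big|\|U_l\|^2-l\,\mathbb E\|Z_1\|^2\big|\le l\,n^{0.95}$ outside an event of probability $Cn^{-2}$. By (6), we may take a union bound over $i$. Since $\bar N_i=U_l/l+\mathbb EN_i$, parts (b) and (c) of Lemma 6 give the estimate.

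*Third estimate.* Let $\mathcal W$ be the orthogonal complement of $\mathcal T$ in $\mathcal T'$. Its dimension is at most $a$, and $\bar N-\mathcal P_{\mathcal T}\bar N$ is the sample average of $\mathcal P_{\mathcal W}(\xi x^T)$.

Let $(\xi',x')$ be an independent copy of $(\xi,x)$. Applying the Cauchy–Schwarz inequality to $\mathcal P_{\mathcal W}$ and the second moment operator of $\xi x^T$ gives

$$\mathbb E\|\mathcal P_{\mathcal W}(\xi x^T)\|_F^2\le\sqrt a\,\big(\mathbb E\langle\xi,\xi'\rangle^2\langle x,x'\rangle^2\big)^{1/2}\le Can^{0.6}.$$

The last step uses $\mathbb E\langle\xi,\xi'\rangle^2=\|\mathbb E\xi\xi^T\|_F^2\le Ca$, and the superpolynomially small probability of $|\langle x,x'\rangle|>n^{0.6}$. With Lemma 6(c),

$$\mathbb E\|\bar N-\mathcal P_{\mathcal T}\bar N\|_F^2\le Ca\,(\zeta^2p^2+n^{0.6}/l)=o(1)\,a(A+B)^2.$$

Markov's inequality finishes the proof. ∎

**Proof of Theorem 2.** If $l\le n-2$, there are nontrivial rotations $Q$ arbitrarily close to $I$ with $QX=X$. The operators $\Omega_0Q$ have the same cost as $\Omega_0$, so it is not locally identifiable. If $l\ge C_0n/p^2$, Theorem 1(a) applies; we may take $C_0\ge2$.

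In the remaining range $n-1\le l\le Cn^4$. By Lemma 1, all the cosupports are good with probability $1-o(1)$. Work on this event and that of Lemma 7. Almost surely, the zeros in row $i$ of $\Omega_0X$ are then exactly at $J_i$.

Let $F(\Omega)=\|\Omega X\|_1/l$. The matrix $zx^T=\Omega_0xx^T$ is orthogonal to $\mathcal T'$. So the one-sided derivative of $F$ at $\Omega_0$, in a direction $\Delta\in\mathcal T$, is

$$F'(\Delta)=\frac1l\sum_i\sum_{j\in J_i}|\langle\Delta_i,x_j\rangle|+\langle\Delta,\bar N\rangle.$$

Choose $p_0$ so that $\theta$ is much smaller than $\varepsilon$ for large $n$.

(a) Here $A\ge\sqrt{1+\varepsilon}\,B$. For nonzero $\Delta\in\mathcal T$, Lemma 7 gives

$$F'(\Delta)\ge\big(A-B-2\theta(A+B)\big)\sum_i\|\Delta_i\|>0.$$

As $\Omega\to\Omega_0$ in $\mathcal C$, all limit points of $(\Omega-\Omega_0)/\|\Omega-\Omega_0\|_F$ lie in $\mathcal T$. The function $F'$ is continuous and positively homogeneous on all matrices, and convexity gives $F(\Omega)-F(\Omega_0)\ge F'(\Omega-\Omega_0)$. Hence $\Omega_0$ is a strict local minimiser.

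(b) Here $A\le\sqrt{1-\varepsilon}\,B$. Take $\Delta=-\mathcal P_{\mathcal T}\bar N$. Lemma 7 gives $\|\Delta\|_F\ge\sqrt a\,(B-2\theta(A+B))$, and therefore

$$F'(\Delta)\le\big(A+\theta(A+B)\big)\sqrt a\,\|\Delta\|_F-\|\Delta\|_F^2<0.$$

It remains to show that $\Delta$ is the velocity of a curve in $\mathcal C$. Drop the last row norm constraint, which follows from the others by taking a trace. A linear relation among the gradients of the remaining constraints reads $M\omega_i=\lambda_i\omega_i$ for all $i$, with $M$ symmetric and $\lambda_a=0$. Non-orthogonal rows must have equal eigenvalues. Connectedness then forces all $\lambda_i=0$, and so $M=0$.

By the implicit function theorem, $\mathcal C$ is a smooth manifold near $\Omega_0$ with tangent space $\mathcal T$. The required curve exists, and the Lipschitz function $F$ initially decreases along it.

(c) If $p\le p_0(1/2,\gamma)$, apply (b) with $\varepsilon=1/2$, noting that $l_*\ge n/(4p^2)$. Otherwise, a small enough $c$ ensures that $cn/p^2\le n-2$, which is the case treated first. ∎
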